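# CHOOSING THE SUBDIVISIONS IN SIMPLICIAL BRANCH AND BOUND IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $D\subset\mathbb R^n$ be compact and convex, and let $f$ be concave. We are concerned with the computation of

$$f^*=\min_{x\in D}f(x).\qquad(\text{Problem P})$$

Horst's algorithm [10] encloses $D$ in a simplex, bounds $f$ on each simplex of a partition by affine interpolation, and bisects a longest edge of the simplex with the least bound. It converges however ties between longest edges are broken. Later authors proved convergence of other refining rules ([11], [12]) and sought good ways of breaking the ties ([9], [13]). Behind this work lies one question: if some sequence of subdivisions solves a problem quickly, can an efficient rule find a comparable sequence?

We show that it cannot, unless P = NP. There are absolute constants $c,\varepsilon>0$ for which the following two cases are NP-hard to tell apart. Here $D$ is a polytope given by linear inequalities, and $f$ is a separable, strictly concave quadratic with $|f|\le1$ on the starting simplex.

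- With suitable tie-breaking, Horst's algorithm stops at the exact solution after fewer than $n$ bisections.
- Every cover of $D$ by subsimplices of the starting simplex whose affine bounds reach $f^*-\varepsilon$ has at least $2^{cn}$ members.

The first case uses only the freedom left in [10], while the second applies to every refining rule. A variant with a penalty term gives the same gap for the choice of the starting simplex. The rectangular partitions of Falk and Soland [4] behave differently: if a rectangular tree of polynomial size and polynomial precision proves a bound, then a tree proving it can be found in quasi-polynomial time.

The closest earlier result is that of Vavasis [15], who proved it NP-hard to decide whether one simplex fits between a finite point set and a polyhedron. His reduction also lets simplices encode truth values, but it does not bound the number of simplices needed when one does not suffice. Gläser and Pfetsch [6] proved exponential inapproximability of tree size for variable branching in binary programs. In that setting, however, trees of polynomial size can be matched in quasi-polynomial time ([2], [3]). The idea of making a proof short exactly when a formula is satisfiable comes from Atserias and Müller [1] for resolution; see [7] for cutting planes. We know of no earlier result of this kind for spatial branch and bound.

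Two preparatory lemmas come first. We then describe the reduction, estimate what a single simplex can achieve, and state the main results in the final section.

## Simplex-covers and transversals

We write $|x|=\sum_j|x_j|$, and $\operatorname{supp}x$ for the set of nonzero coordinates of $x$. Edge lengths are Euclidean. The unit vectors are $e_j$, and $S^1=\operatorname{conv}\{0,e_1,\dots,e_n\}$.

**Definition 1:**
For an $n$-simplex $S$ let $L_S$ be the affine function that agrees with $f$ at the vertices. Put
$$\beta(S)=\min_{x\in D\cap S}L_S(x),$$
with $\beta(S)=+\infty$ if $D\cap S=\emptyset$. An *$\varepsilon$-proof* is a finite family of $n$-simplices that covers $D$ and whose members all satisfy $\beta(S)\ge f^*-\varepsilon$.

Since $L_S$ is the convex envelope of $f$ over $S$, no other convex subfunction on $S$ gives a better bound.

If $D$ lies in the nonnegative orthant and $\max_D\sum_jx_j=1$, Horst's algorithm starts from $S^1$. At each stage it selects a simplex $S$ with least $\beta(S)$ and a point $x$ attaining this value. It stops if $L_S(x)=f(x)$. Otherwise it bisects $S$ at the midpoint of a longest edge.

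**Definition 2:**
A *triple graph* is a graph of maximum degree at most 6 whose nodes are partitioned into $m$ triples. A *transversal* selects one node from each triple. It *satisfies* an edge if it selects exactly one of its ends.

**Lemma 1:**
For some constant $\kappa\in(0,1]$ it is NP-hard to distinguish between the following properties of a triple graph.

(Y) Some transversal satisfies every edge.

(N) Every transversal leaves at least $\kappa m$ edges unsatisfied.

**Proof:**
Consider 3-CNF formulas in which each variable occurs five times. For some $\kappa'>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\kappa'$ of the clauses [5, Proposition 2.1.2].

We apply a standard form of the reduction to one-in-three satisfiability [14]. For a clause $l_1\vee l_2\vee l_3$ take four new variables $a_1,\dots,a_4$ and three triples with labels
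$$(\neg l_1,a_1,a_2),\qquad(a_2,l_2,a_3),\qquad(a_3,a_4,\neg l_3).$$
The new variables can be set so that each triple has exactly one true label if and only if the clause is true. For every variable $a$, old or new, add a triple with nodes labelled $a$ and $\neg a$ and one unlabelled node. Join any two nodes with complementary labels. All degrees are at most 6, and $m$ is linear in the number of clauses.

A satisfying assignment gives (Y). Conversely, fix a transversal. The nodes belonging to one variable induce a connected bipartite graph. If all its edges are satisfied, the transversal gives that variable a consistent value. Give the remaining variables arbitrary values. Every false clause then has an unsatisfied edge belonging to one of its seven variables. Each edge is charged by at most five clauses, which gives (N). ∎

The next lemma is the conditioning device used in [8].

**Lemma 2:**
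Let $0<\tau<1/2$. Let $\pi$ be the distribution of finitely many independent bits $\xi_\sigma$, each equal to 1 with probability $\tau$. Suppose $\pi(F)\ge e^{-\tau^4n/2}$. Then there are an index set $I$ with $\#I\le\tau^2n$ and a distribution $P$ on $F$ such that

a) $|P(\xi_\sigma=1)-\tau|\le\tau^2$ for $\sigma\notin I$;

b) any $r$ distinct bits with indices outside $I$ are all equal to 1 with $P$-probability at most $(2\tau)^r$.

**Proof:**
Choose $I$ and a pattern $\eta$ on $I$ that maximize
$$\pi(F\mid\xi_I=\eta)\,(1+\tau^2)^{-\#I}.$$
Comparison with $I=\emptyset$ gives $(1+\tau^2)^{\#I}\le1/\pi(F)$, so $\#I\le\tau^2n$. Let $P$ be $\pi$ conditioned on $F$ and on $\xi_I=\eta$. For $I'$ disjoint from $I$, Bayes' formula and maximality give
$$P(\xi_{I'}=\eta')\le(1+\tau^2)^{\#I'}\pi(\xi_{I'}=\eta').$$
This proves b). Applied to both values of a single bit, it proves a). ∎

## Description of the reduction

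Let a triple graph be given. We denote nodes by $u,w$, edges by $k$, triples by $C$, and the triple of $u$ by $C(u)$. The index $i$ runs through $\{0,1\}$.

**Step 0 (constants):**
Fix a rational $\theta$ with $0<\theta\le10^{-7}\kappa$. A small rational $\tau>0$, depending only on $\theta$, will be fixed in Lemma 5. Put $\varepsilon=\tau^2/6$. By taking disjoint copies of the graph, we may assume that $m$ exceeds any prescribed constant.

**Step 1 (coordinates):**
Introduce coordinates $(k,i)$, $u$ and $(C,i)$. List all those of the first kind, then those of the second, then those of the third. Their number $n$ satisfies $5m\le n\le23m$.

**Step 2 (objective):**
Put $\alpha_{k,i}=1$, $\alpha_u=\theta$, $\alpha_{C,i}=0$, and
$$\ell(x)=\tfrac12\sum_j\alpha_jx_j,\qquad q(x)=\sum_j\alpha_jx_j^2,$$
$$f(x)=\ell(x)-q(x)+\varepsilon\sum_jx_j(1-x_j).$$
This function is separable and strictly concave, and $|f|\le\frac12+\varepsilon$ on $S^1$.

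**Step 3 (feasible set):**
Put $r_{u,i}(x)=x_u-\sum_{k\ni u}x_{k,i}$. Let $\Lambda$ consist of all linear forms
$$x_{k,i},\qquad r_{u,i},\qquad x_{C,1}-r_{u,1},\qquad x_{C,0}-r_{u,0}-r_{w,0},$$
where in the last two $u,w\in C$ and $u\ne w$. Define
$$D=\Big\{x\in S^1:\ \lambda(x)\ge n^{-9}\sum_jx_j\ \text{ for all }\lambda\in\Lambda\Big\}.$$

Let $p_{k,i}=1$, $p_u=1+\deg u$ and $p_{C,i}=3$. Then $|p|\le7n$, and $\lambda(p)\ge1$ for all $\lambda\in\Lambda$. Hence $p/|p|\in D$, and Horst's starting simplex is $S^1$.

On $D$ we have $x_{k,i}\le x_u$ for $u\in k$, and $x_u\le x_{C(u),1}+\sum_{k\ni u}x_{k,1}$. Therefore
$$x_{k,i}\le\tfrac12,\qquad x_u\le\tfrac12\qquad(x\in D).\tag{1}$$
It follows that $f\ge0$ on $D$. Since $0\in D$, we have $f^*=0$.

**Step 4 (tests):**
The following vectors, called *tests*, are needed only for the analysis. Each triple $C$ and each edge $k=\{u,w\}$ has a *large test*:
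$$\sigma_C=\sum_{u\in C}e_u+2e_{C,0}+e_{C,1},\qquad \sigma_k=\theta\,(e_{k,0}+e_{k,1}+e_u+e_w).$$
Each coordinate $j$ has a *small test* $\sigma_j$, in whose support $j$ comes first:
$$\sigma_{k,i}=\theta^2(e_{k,i}+e_u+e_w+e_{C(u),1-i}+e_{C(w),1-i}),$$
$$\sigma_u=\theta^2(e_u+e_{C(u),0}+e_{C(u),1}),\qquad\sigma_{C,i}=\theta^2e_{C,i}.$$

There are at most $3n/2$ tests. Each has at most five nonzero entries, and each coordinate occurs in at most $\Delta=23$ tests. Substitution shows that $\lambda(\sigma)\ge0$ for every test $\sigma$ and every $\lambda\in\Lambda$.

For a family $\xi=(\xi_\sigma)$ of bits put
$$z(\xi)=\sum_\sigma\xi_\sigma\sigma,\qquad M(\xi)=|z(\xi)+n^{-7}p|,\qquad x(\xi)=\frac{z(\xi)+n^{-7}p}{M(\xi)}.$$
We have $|z(\xi)|\le2n$ and $M(\xi)\le3n$, so $x(\xi)\in D$.

## What a single simplex can prove

**Lemma 3:**
In case (Y), ties between longest edges can be broken so that Horst's algorithm stops after fewer than $n$ bisections. Moreover, there is a simplex $T$ with $D\subset T\subset S^1$ from which it stops without any bisection.

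**Proof:**
Take a transversal satisfying every edge. Put $\varphi(u)=1$ if $u$ is selected and $\varphi(u)=0$ otherwise. Let $u(k,i)$ be the end of $k$ with $\varphi=i$.

First, for each $(k,i)$, bisect the edge between $e_{k,i}$ and $e_{u(k,i)}$, and keep the half in which $e_{k,i}$ is replaced by the midpoint. Then, for each $u$, bisect the edge between $e_u$ and $e_{C(u),\varphi(u)}$, and keep the half in which $e_u$ is replaced. Each bisected edge joins two unit vectors that are still vertices. Its length is $\sqrt2=\operatorname{diam}S^1$, so it is a longest edge. After fewer than $n$ bisections we reach a simplex $T$.

Every $x\in\mathbb R^n$ has the expansion
$$\begin{aligned}x={}&\sum_{k,i}x_{k,i}\,(e_{k,i}+e_{u(k,i)})+\sum_ur_{u,\varphi(u)}(x)\,(e_u+e_{C(u),\varphi(u)})\\&+\sum_{C,i}\Big(x_{C,i}-\sum_{u\in C,\ \varphi(u)=i}r_{u,i}(x)\Big)e_{C,i}.\end{aligned}$$
All coefficients are forms in $\Lambda$. Thus $D\setminus\{0\}$ lies in the interior of the cone over $T$, and $D\subset T$.

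Each bisecting hyperplane passes through $0$. Hence each half that was not kept meets $D$ only in its vertex $0$. If the algorithm selects such a half, it stops. Until it stops, it can therefore follow the sequence above.

Finally, $f$ vanishes at $0$ and at the vertices $e_{C,i}$, and equals $\varepsilon/2$ at the other vertices of $T$. So $L_T>0$ on $D\setminus\{0\}$. Once $T$ is reached, the point selected must be $0$, and the algorithm stops. ∎

We turn to case (N). For $y\ge0$ put $Q(y)=q(y)/|y|$, with $Q(0)=0$. This function is positively homogeneous, and $0\le Q(y)\le|y|$.

**Definition 3:**
Let $y_0,\dots,y_n$ be nonnegative vectors. A *representation* of a test $\sigma$ consists of numbers $\mu_\nu\ge0$ such that
$$\Big|\sum_\nu\mu_\nu y_\nu-\sigma\Big|\le\frac4n,\qquad \mu_\nu=0\ \text{ unless }\ \operatorname{supp}y_\nu\subset\operatorname{supp}\sigma.$$
Its *cost* is $\sum_\nu\mu_\nu Q(y_\nu)$. Let $\chi(\sigma)$ be the smaller of 1 and the infimum of these costs. In particular, $\chi(\sigma)=1$ if there is no representation.

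**Lemma 4:**
In case (N), for $n$ sufficiently large and any nonnegative $y_0,\dots,y_n$,
$$\sum_\sigma\big(\chi(\sigma)-\ell(\sigma)\big)\ge\theta^2n.$$

**Proof:**
All terms $o(1)$ below are $O(1/n)$, with constants depending only on $\theta$. Call $\chi(\sigma)-\ell(\sigma)$ the *excess* of $\sigma$. We have $\ell(\sigma_C)=3\theta/2$ and $\ell(\sigma_k)=\theta+\theta^2$, while $\ell\le\theta^2$ on small tests.

*Counting vectors.* Let $b$ be the number of tests without a representation. The *lead* of a nonzero $y_\nu$ is the first coordinate in its support. If the small test $\sigma_j$ has a representation, then some $y_\nu$ has lead $j$ and support inside $\operatorname{supp}\sigma_j$. Thus at least $n-b$ coordinates are leads. There are only $n+1$ vectors, so all but at most $2b+1$ coordinates are the lead of exactly one of them.

Call a triple $C$ *clean* if each $u\in C$ is the lead of exactly one vector, and $\sigma_C$ and the three tests $\sigma_u$ have representations. Call an edge $k$ *clean* if

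- the triples of both its ends are clean;
- each of $(k,0)$ and $(k,1)$ is the lead of exactly one vector;
- $\sigma_k$, $\sigma_{k,0}$ and $\sigma_{k,1}$ have representations.

An exceptional coordinate or test spoils at most one triple and 18 edges. So at most $19(3b+1)$ triples and edges are not clean.

We shall use the inequality
$$\frac1{1+t}=\frac12-\frac{t-1}4+\frac{(t-1)^2}{4(1+t)}\ge\frac12-\frac{t-1}4+\frac{(t-1)^2}{20}\qquad(0\le t\le4).\tag{2}$$

*Clean triples.* After scaling, the vector with lead $u\in C$ is
$$g_u=e_u+t_{u,0}e_{C,0}+t_{u,1}e_{C,1}.$$
Put $t_u=t_{u,0}+t_{u,1}$. Any vector that occurs in a representation of $\sigma_C$ and has a node in its support is one of the three $g_u$. Hence each $g_u$ has coefficient $1+o(1)$, and
$$\sum_{u\in C}t_{u,0}\le2+o(1),\qquad\sum_{u\in C}t_{u,1}\le1+o(1).\tag{3}$$
Since $Q(g_u)=\theta/(1+t_u)$, it follows from (2) and (3) that every representation of $\sigma_C$ costs at least
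$$\frac{3\theta}2+\frac\theta{20}\sum_{u\in C}(t_u-1)^2-o(1).\tag{4}$$
Call $C$ *tight* if $|t_u-1|\le1/10$ for all $u\in C$.

*Clean edges.* Let $k=\{u,w\}$. The vector with lead $(k,i)$ has its support inside that of $\sigma_{k,i}$, so it vanishes at $(k,1-i)$. Both vectors must therefore occur in every representation of $\sigma_k$. After scaling they are
$$h_i=e_{k,i}+s_{i,u}e_u+s_{i,w}e_w,$$
with coefficients $\theta+o(1)$. The numbers $s_i=s_{i,u}+s_{i,w}$ satisfy $s_0+s_1\le2+o(1)$, and $Q(h_i)\ge1/(1+s_i)$. By (2), every representation of $\sigma_k$ costs at least
$$\theta+\frac\theta{20}\sum_i(s_i-1)^2-o(1).\tag{5}$$
Call $k$ *tight* if $|s_i-1|\le1/10$ for both $i$.

Let $b'$ count the clean triples and edges that are not tight. A test without a representation has excess at least $1/2$. Every large test has excess at least $-2\theta$, and every small test at least $-\theta^2$. Together with (4) and (5), this gives
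$$\begin{aligned}\sum_\sigma\big(\chi(\sigma)-\ell(\sigma)\big)&\ge\frac b2-38\theta(3b+1)+\frac{\theta b'}{2000}-\frac32\theta^2n-O(1)\\&\ge\frac{\theta(b+b')}{2000}-\frac32\theta^2n-O(1).\end{aligned}\tag{6}$$

*A transversal.* In each clean triple select a node with largest $t_{u,1}$. In the other triples select any node. We claim that a tight edge $k=\{u,w\}$ whose ends lie in tight triples is satisfied.

In a representation of $\sigma_{k,i}$, the vector $h_i$ supplies at most $1.1\,\theta^2+o(1)$ of the total $2\theta^2$ required at $u$ and $w$. So $g_u$ or $g_w$ occurs as well, and the support condition forces $t_{u,i}=0$ or $t_{w,i}=0$. This holds for both values of $i$. Since $t_u,t_w\ge0.9$, we may name the ends so that $t_{u,0}=0$ and $t_{w,1}=0$.

Then $t_{u,1}\ge0.9$, and $u$ is selected by (3). The numbers $t_{\cdot,1}$ in the triple of $w$ sum to at least $2.7-2-o(1)>0$, so $w$ is not selected. This proves the claim.

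Property (N) now yields $\kappa m\le19(3b+1)+18b'$. Since $m\ge n/23$, we get $b+b'\ge\kappa n/1311-1$. As $\theta\le10^{-7}\kappa$, the right side of (6) is at least $2\theta^2n-O(1)$. ∎

Lemma 4 concerns tests taken one at a time. We next show that a simplex which handles a sizeable share of their random sums must handle most of them separately.

**Lemma 5:**
For a sufficiently small constant $\tau$, the following holds in case (N) for all large $n$. Let $v_0,\dots,v_n\in S^1$. Let $F$ be the set of $\xi$ for which there are $\mu_\nu\ge0$ with
$$\Big|\sum_\nu\mu_\nu v_\nu-z(\xi)\Big|\le n^{-5},\qquad\sum_\nu\mu_\nu\le|z(\xi)|+n^{-5},\qquad\sum_\nu\mu_\nu(\ell-q)(v_\nu)\ge-\tau^2n.\tag{7}$$
Then $\pi(F)<e^{-\tau^4n/2}$, where $\pi$ is as in Lemma 2.

**Proof:**
Suppose otherwise, and take $I$ and $P$ from Lemma 2. Assume $2\Delta\tau\le1/2$. The constants implied by $O(\cdot)$ in this proof are absolute.

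Let $H$ be the union of the supports of the tests in $I$, so that $\#H\le5\tau^2n$. A test whose support contains a coordinate outside $H$ does not belong to $I$.

Obtain $y_\nu$ from $v_\nu$ by setting to zero all entries in $H$ and all entries smaller than $n^{-3}$. Put $A_\nu=\operatorname{supp}y_\nu$, and define $\chi$ by means of these vectors. None of this depends on $\xi$.

*An inequality for each $\xi\in F$.* Write $z=z(\xi)$ and take $\mu$ as in (7). Let $z_H$ be the part of $z$ supported in $H$; then $|z_H|=O(\tau^2n)$. Call $\nu$ *available* if $A_\nu\subset\operatorname{supp}z$, and let $\sum'$ denote summation over available indices.

An unavailable $v_\nu$ has an entry of at least $n^{-3}$ outside $\operatorname{supp}z$. By (7), the unavailable indices have total weight at most $n^{-2}$. Deleting the entries below $n^{-3}$ changes $\sum\mu_\nu v_\nu$ by at most $3/n$. Hence
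$$\Big|{\sum}'\mu_\nu y_\nu-(z-z_H)\Big|\le\frac4n.\tag{8}$$
With the second inequality of (7), this gives
$${\sum}'\mu_\nu(1-|y_\nu|)\le|z_H|+\frac5n.$$
Moreover,
$$Q(y_\nu)=q(y_\nu)+(1-|y_\nu|)Q(y_\nu)\le q(v_\nu)+1-|y_\nu|.$$
Using (7) once more, we obtain
$${\sum}'\mu_\nu Q(y_\nu)\le\ell(z)+O(\tau^2n)+1.\tag{9}$$

Call a test $\sigma$ *isolated* if

1. $\operatorname{supp}\sigma$ avoids $H$, and $\xi_\sigma=1$;
2. $\xi_{\sigma'}=0$ for every other test $\sigma'$ whose support meets that of $\sigma$;
3. for every available $\nu$, the set $A_\nu$ is either contained in $\operatorname{supp}\sigma$ or disjoint from it.

Restricting (8) to the support of an isolated test gives a representation of that test. Different isolated tests have disjoint supports and so use different nonzero vectors $y_\nu$. Thus (9) implies
$$\sum_{\sigma\text{ isolated}}\chi(\sigma)\le\ell(z)+O(\tau^2n)+1.\tag{10}$$

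*The probability of isolation.* Only $O(\tau^2n)$ tests have supports meeting $H$. Let $\sigma$ be any other test. By Lemma 2, $P(\xi_\sigma=1)\ge\tau-\tau^2$. The probability that $\xi_\sigma=1$ and condition 2 fails is at most $5\Delta(2\tau)^2$.

Now let $A_\nu$ meet $\operatorname{supp}\sigma$ without being contained in it. At least $\#A_\nu/6$ of its elements lie outside $\operatorname{supp}\sigma$. Among these we can greedily choose
$$r_\nu=\lceil\#A_\nu/(30\Delta)\rceil\ge1$$
coordinates, no two of which occur in the same test. If $\nu$ is available, each chosen coordinate occurs in some test with bit 1. These tests are distinct, differ from $\sigma$ and lie outside $I$. By Lemma 2 b),
$$P(\xi_\sigma=1,\ \nu\text{ available})\le2\tau(2\Delta\tau)^{r_\nu}.$$
For fixed $\nu$ there are at most $\Delta\,\#A_\nu\le30\Delta^2r_\nu$ such tests $\sigma$. Since $r(2\Delta\tau)^r\le2\Delta\tau$ for all $r\ge1$, the sum of these probabilities over all $\nu$ and $\sigma$ is $O(\tau^2n)$. Altogether,
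$$\sum_\sigma\max\{0,\ \tau-P(\sigma\text{ isolated})\}=O(\tau^2n).$$

*Conclusion.* Take expectations in (10). Since $0\le\chi\le1$, the left side has expectation at least $\tau\sum_\sigma\chi(\sigma)-O(\tau^2n)$. By Lemma 2 a) and $\#I\le\tau^2n$, the expectation of $\ell(z)$ is at most $\tau\sum_\sigma\ell(\sigma)+O(\tau^2n)$. Lemma 4 therefore gives
$$\tau\theta^2n\le K\tau^2n+1$$
with an absolute constant $K$. For $\tau\le\theta^2/(2K)$ and large $n$ this is false. ∎

## Main properties of the reduction

To allow simplices outside $S^1$, we also consider the concave function
$$f^+(x)=f(x)-n^7\min_{y\in S^1}|x-y|.$$
It can be evaluated in polynomial time and agrees with $f$ on $S^1$.

**Theorem**

There are absolute constants $c,\varepsilon>0$ for which the above polynomial-time construction has the following properties.

a) In case (Y), Horst's algorithm started from $S^1$ stops at an exact solution after fewer than $n$ bisections, if ties between longest edges are broken suitably. Started from a suitable simplex, it stops without any bisection. Both statements hold for $f$ and for $f^+$.

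b) In case (N), every $\varepsilon$-proof for $f$ consisting of subsimplices of $S^1$ has at least $2^{cn}$ members.

c) In case (N), every $\varepsilon$-proof for $f^+$, consisting of arbitrary $n$-simplices, has at least $2^{cn}$ members.

In particular, it is NP-hard to distinguish the behaviour in a) from that in b), or from that in c).

**Proof:**
Part a) is Lemma 3, and b) is a special case of c).

To prove c), let $S$ be a member of an $\varepsilon$-proof for $f^+$, with vertices $\bar v_0,\dots,\bar v_n$. Let $v_\nu$ be a point of $S^1$ nearest to $\bar v_\nu$, and put $d_\nu=|\bar v_\nu-v_\nu|$. The partial derivatives of $f$ have absolute value at most 2 on $S^1$. By concavity,
$$f^+(\bar v_\nu)\le f(v_\nu)-(n^7-2)d_\nu.$$

Suppose that $x(\xi)\in S$, with barycentric coordinates $\rho_\nu$. Since $x(\xi)\in D$ and $f^*=0$, we have $\sum\rho_\nu f^+(\bar v_\nu)\ge-\varepsilon$. On $S^1$ we have $f\le\frac12+\varepsilon$ and $f\le\ell-q+\varepsilon$. Consequently,
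$$\sum_\nu\rho_\nu d_\nu\le\frac1{n^7-2},\qquad\sum_\nu\rho_\nu(\ell-q)(v_\nu)\ge-2\varepsilon.$$

Put $\mu_\nu=M(\xi)\rho_\nu$. Since $M(\xi)\le3n$, $|n^{-7}p|\le7n^{-6}$ and $6\varepsilon=\tau^2$, these numbers satisfy (7) for large $n$. By Lemma 5,
$$\pi\{\xi:\ x(\xi)\in S\}<e^{-\tau^4n/2}.$$
Every point $x(\xi)$ must be covered, so c) holds with $c=\tau^4/2$. The last assertion follows from Lemma 1. ∎

**Corollary**

Fix any class of refining operations that split a simplex into subsimplices and that includes all longest-edge bisections. Consider separable, strictly concave quadratics over polytopes in $S^1$. Let $N$ be the least size of an $\varepsilon$-proof obtainable from $S^1$ by these operations. Unless P = NP,

a) no polynomial-time algorithm approximates $N$ within a factor $2^{cn/3}$;

b) no algorithm finds an $\varepsilon$-proof made of subsimplices of $S^1$ in time polynomial in $N$ and the input length.

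**Proof:**
We have $N\le n$ in case (Y) and $N\ge2^{cn}$ in case (N), which gives a). An algorithm as in b) would halt within a polynomial time limit in case (Y). In case (N) it could not write its output within that limit. ∎

The dimension $n$ is linear in the number of clauses of the formula in Lemma 1. Even an algorithm as in b) with an extra factor $2^{o(n)}$ in its running time would therefore solve the gap problem of [5] in subexponential time.

Our constants are very small, and we have not tried to improve them. The theorem concerns bounds of the form $\beta(S)$ and does not cover methods that strengthen them by cuts. The minimizer of every constructed problem is the origin, so the difficulty persists when an optimal solution is supplied in advance.

We close with the comparison with rectangles. For separable $f$ and a box $R$, let $\beta(R)$ be the minimum over $D\cap R$ of the sum of the secants of the summands of $f$, as in [4]. This bound cannot decrease when $R$ shrinks. The following statement adapts the recursion of [2] and [3].

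**Proposition**

Let $f$ be separable and concave, and let $D\subset[0,1]^n$. Suppose that successive coordinate splits at multiples of $2^{-s}$, $s\ge1$, can divide the cube into at most $N$ boxes with $\beta\ge\gamma$. Given $N\ge2$, $s$ and $\gamma$, one can find splits yielding boxes with $\beta\ge\gamma$ by means of $(2nNs)^{O(\log N)}$ evaluations of $\beta$.

**Proof:**
Define a procedure $\mathcal A(R,N)$ that performs up to $N$ rounds and fails if none of them succeeds. A round succeeds at once if $\beta(R)\ge\gamma$. Otherwise, if $N\ge2$, it treats the $2n$ sides of $R$ in turn.

For each side it first calls $\mathcal A(R,\lfloor N/2\rfloor)$ and succeeds if that call does. If not, it uses binary search to find a slab of $R$ along this side, possibly empty, on which $\mathcal A(\cdot,\lfloor N/2\rfloor)$ succeeds, while it fails on the slab one grid step wider. The slab found is cut off from $R$.

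We claim that $\mathcal A(R,N)$ succeeds whenever $R$ lies in a box that has a tree with at most $N$ leaves and $\beta\ge\gamma$ at every leaf. In that tree follow the path $R_0\supset R_1\supset\cdots$ that always enters a child with at least as many leaves as its sibling. Each sibling has at most $\lfloor N/2\rfloor$ leaves. By induction on $N$, the procedure succeeds on every slab inside such a sibling. Hence after $j$ rounds it has either succeeded or reduced $R$ to a subset of $R_j$. The path has fewer than $N$ steps, which proves the claim.

Each call makes at most $2nN(s+1)$ recursive calls, and the recursion has depth at most $\log_2N$. ∎

For the problems constructed above a single box suffices. By (1), $D$ lies in the box with sides $[0,\frac12]$ in the coordinates $(k,i)$ and $u$, and $[0,1]$ in the others. All secants on this box are nonnegative. In case (N), one rectangle thus proves the exact optimum, while subsimplices of $S^1$ need $2^{cn}$ members to come within $\varepsilon$ of it.

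## References

[1] A. Atserias and M. Müller, Automating resolution is NP-hard, J. ACM 67 (2020), Article 31.

[2] P. Beame and T. Pitassi, Simplified and improved resolution lower bounds, Proc. 37th FOCS (1996), 274–282.

[3] A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples, Inform. and Comput. 82 (1989), 231–246.

[4] J.E. Falk and R.M. Soland, An algorithm for separable nonconvex programming problems, Management Sci. 15 (1969), 550–569.

[5] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998), 634–652.

[6] M. Gläser and M.E. Pfetsch, On computing small variable disjunction branch-and-bound trees, Math. Programming 206 (2024).

[7] M. Göös, S. Koroth, I. Mertz and T. Pitassi, Automating cutting planes is NP-hard, Proc. 52nd STOC (2020), 68–77.

[8] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas, SIAM J. Comput. 45 (2016), 1835–1869.

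[9] J.F.R. Herrera, L.G. Casado, E.M.T. Hendrix and I. García, Heuristics for longest edge selection in simplicial branch and bound, Proc. ICCSA 2015, Springer.

[10] R. Horst, A new branch and bound approach for concave minimization problems, in: Optimization Techniques, Lecture Notes in Computer Science 41, Springer, 1976.

[11] T. Kuno and T. Ishihama, A generalization of ω-subdivision ensuring convergence of the simplicial algorithm, Comput. Optim. Appl. 64 (2016), 535–555.

[12] M. Locatelli and U. Raber, On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions, J. Optim. Theory Appl. 107 (2000), 69–79.

[13] J.M.G. Salmerón, G. Aparicio, L.G. Casado, I. García, E.M.T. Hendrix and B. G.-Tóth, Generating a smallest binary tree by proper selection of the longest edges to bisect in a unit simplex refinement, J. Comb. Optim. 33 (2017), 389–402.

[14] T.J. Schaefer, The complexity of satisfiability problems, Proc. 10th STOC (1978), 216–226.

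[15] S.A. Vavasis, On the complexity of nonnegative matrix factorization, SIAM J. Optim. 20 (2009), 1364–1377.
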